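\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]

\title{Open shops with time lags that are neither polynomial\\ nor NP-hard unless E $=$ NE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Open shop scheduling with time lags is strongly NP-hard already for two machines and unit-time operations, but the known proofs need an unbounded number of different jobs. This paper fixes the numbers of machines and job types. We show that minimizing makespan or total completion time is then not NP-hard unless P $=$ NP. Nevertheless, unless the exponential time classes E and NE coincide, it is not polynomial in any of three cases. The first is that of \emph{identical unit-time} jobs with symmetric machine-dependent lags on a certain fixed number of machines. The other two have a sufficiently large fixed number of job types, and either two machines, or three machines and unit-time operations. With job multiplicities written in binary all three cases are NEXP-complete, and thus unconditionally outside NP. The first case also answers in the negative, unless E $=$ NE, the question of Mnich and van Bevern whether the unit-time open shop with batch setup times is fixed-parameter tractable in the number of batches. For two machines, unit-time operations and any fixed number of lags we give a randomized polynomial algorithm.
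\end{abstract}

\section{Introduction}

Time lags represent the time a job spends between its operations, for instance in transport. In an open shop with time lags each job $J_i$, $i=1,\dots,n$, visits the machines $M_1,\dots,M_m$ in an order, called its \emph{route}, which the scheduler chooses. Its operation on $M_j$ takes $p_{ij}>0$ time units without preemption, and a machine does one operation at a time. If $M_l$ directly follows $M_k$ on the route, then at least $t_{ikl}\geq 0$ time units must pass between the two operations. We use the notation of Graham et al. \cite{GLLRK79}, with $l_i$ for lags that depend only on the job and $t_{kl}$ for lags that depend only on the machines. Much of the research on this model aims to classify its special cases as polynomial or NP-hard, see Brucker et al. \cite{BKCS04}. Yu \cite{Y96} and Yu et al. \cite{YHL04} show strong NP-hardness of $O2|p_{ij}=1,l_i|C_{\max}$, and Kubiak \cite{K21} shows it for $O2|p_{ij}=1,l_i|\sum C_i$. These proofs use many different lags. Yu \cite{Y96} obtains strong NP-hardness with two lags, but with many different processing times. Rayward-Smith and Rebaine \cite{RR92} solve the unit-time makespan problem with a single common lag in polynomial time, and prove it NP-hard for non-uniform lags when $m$ is part of the input. As far as we know, the complexity has remained open when the numbers of machines, processing times and lags are \emph{all} bounded.

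Two jobs are of the same \emph{type} if they have the same processing times and lags. The \emph{standard} encoding of an instance lists the jobs one by one. The \emph{compact} encoding lists the types, and gives their multiplicities in binary. A fixed number of types often makes a problem easy. Goemans and Rothvoss \cite{GR20} solve bin packing and related scheduling problems in polynomial time in that case, even in the compact encoding. On the other hand, Kouteck\'y and Zink \cite{KZ20} prove NP-hardness in the compact encoding for a few types on an unbounded number of uniform machines, and Brauner et al. \cite{BCGK05} point out that even membership in NP is often unclear for this encoding. Van Bevern and Pyatkin \cite{BP16} study the unit-time \emph{routing} open shop, where the machines travel from a depot between jobs located at $g$ vertices and then return. They show it fixed-parameter tractable in $g+m$. Mnich and van Bevern \cite[Open Problem 14]{MB18} view the travel times as setup times between $g$ batches, and ask whether the problem is fixed-parameter tractable in $g$ alone.

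In this paper we show that, under a standard assumption, the classification into polynomial and NP-hard cases cannot be completed. Recall that E and NE consist of the languages decided in deterministic and nondeterministic time $2^{O(s)}$ respectively on inputs of length $s$, and that NEXP allows nondeterministic time $2^{s^{O(1)}}$. The assumption E $\neq$ NE follows from EXP $\neq$ NEXP, and it implies P $\neq$ NP. We find constants $m$ and $K$ for the following problems, where $f$ is $C_{\max}$ or $\sum C_i$:
\begin{enumerate}[label=(\Alph*),itemsep=0pt]
\item $Om|p_{ij}=1,t_{kl}=t_{lk}|f$ with lags that obey the triangle inequality;
\item $O2|l_i|f$ with at most $K$ job types;
\item $O3|p_{ij}=1,t_{ikl}|f$ with at most $K$ job types.
\end{enumerate}
Observe that all jobs in (A) are identical. In the standard encoding each of these problems is polynomial \emph{if and only if} E $=$ NE, and none is NP-hard unless P $=$ NP. Thus, if E $\neq$ NE, they are concrete examples of the NP-intermediate problems whose existence Ladner \cite{L75} obtains by diagonalization. In the compact encoding they are NEXP-complete, so no assumption is needed to exclude polynomial algorithms, or even polynomial certificates. The proof for (A) also shows that the problem of Mnich and van Bevern is not polynomial for a certain fixed $g$ unless E $=$ NE. The constants come from a universal Turing machine and are large. Finally, we solve $O2|p_{ij}=1,l_i|f$, the common special case of (B) and (C) in spirit, in randomized polynomial time for each fixed number of lags.

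We rely on several earlier ideas. Gottesman and Irani \cite{GI13} show that a tiling problem with fixed rules and a single number as input is NEXP-complete, and our source problem is a one-dimensional relative of theirs. The link between sparse languages and the question E $=$ NE is due to Book \cite{B74} and Hartmanis et al. \cite{HIS85}. We rule out waiting by making a summed lower bound tight, as do Yu et al. \cite{YHL04} and Kubiak \cite{K21}. Section \ref{word} defines the source problem, and Sections \ref{identical}--\ref{three} give the three reductions. Section \ref{algorithm} gives the algorithm, and Section \ref{intermediate} completes the classification. All complexity statements concern decision versions and many-one reductions. All data are integers, so we may assume integer start times.

\section{The source problem}\label{word}

Let $\Sigma$ be a finite alphabet and $N$ a positive integer. A \emph{rule} is a triple $(a,b,d)$ with $a,b\in\Sigma$ and $1\leq d<N$. Given a list of rules, call a word $w_0\dots w_{N-1}$ over $\Sigma$ \emph{valid} if there are no rule $(a,b,d)$ and position $u<N-d$ with $w_u=a$ and $w_{u+d}=b$. We ask the following.

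\medskip
(Q) Is there a valid word of length $N$?
\medskip

We call this the Forbidden Distances Word (FDW) problem. An instance also includes non-negative integers $n_a$, $a\in\Sigma$, with sum $N$. We limit FDW to the instances where an affirmative answer to Q is attested by some word with exactly $n_a$ occurrences of each letter $a$. The alphabet and the length of the list are \emph{constants}, fixed by the construction that follows.

Let $U$ be the set of binary strings that encode a nondeterministic one-tape machine, an input, and a time bound in binary, such that the machine accepts the input within the bound. Then $U\in$ NE, and each language in NE reduces to $U$ in polynomial time with only a linear increase in length. For a non-empty string $z$ let $\nu$ be the integer with binary expansion $1z$. Since $\nu\geq 2^{|z|}$, there are a constant $c$ and a nondeterministic one-tape machine $\mathcal{A}$ with the following properties. It starts on a left end marker followed by $\nu$ ones, its first transition is fixed, and it moves its head in each step without leaving the tape. Within $\nu^c$ steps each of its computations either stops or enters an endless loop on two adjacent squares. An endless computation exists if and only if $z\in U$. Let $W=\nu^c+\nu+5$.

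The alphabet has a separator $\#$, a \emph{left} and a \emph{right} letter for each tape symbol, and a letter for each transition of $\mathcal{A}$. A left or right letter \emph{shows} and \emph{leaves} its tape symbol. A transition shows the symbol it reads and leaves the symbol it writes. There are four further \emph{initial} letters $\mathsf{S},\mathsf{H},\mathsf{I},\mathsf{O}$. They count respectively as a separator, as the first transition, as a right letter for the symbol one, and as a right letter for the blank. Finally, there is a \emph{void} letter. Let $s=|\Sigma|-1$ and $N=2sW^3$. We require that
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $w_0=\mathsf{S}$, the first $W$ letters are initial, and the first $W^2$ letters are not void.
\end{enumerate}
The rules $(a,b,N-j)$, $b\in\Sigma$, ban $a$ from exactly the first $j$ positions, so (a) can be expressed by rules. The remaining conditions apply only to pairs of letters \emph{neither of which is void}.
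\begin{enumerate}[label=(\alph*),start=2,itemsep=0pt]
\item A separator or a left letter is followed by a left letter or a transition. A transition or a right letter is followed by a right letter or a separator. No letter is followed by $\mathsf{S}$, and $\mathsf{O}$ is not followed by $\mathsf{I}$.
\item The letter $\nu+1$ places after $\mathsf{S}$ is $\mathsf{I}$, and the letter $\nu+2$ places after $\mathsf{S}$ is $\mathsf{O}$.
\item The letter $W$ places after a separator is a separator. The letter $W$ places after any other letter $a$ is not a separator, and it shows the symbol that $a$ leaves.
\item The letter $W+1$ places after a transition $a$ that moves right, or $W-1$ places after a transition $a$ that moves left, is a transition from the state that $a$ enters.
\end{enumerate}
We list one rule for each requirement and each pair of letters that violates it. The length of the list does not depend on $z$.

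Suppose $z\in U$. Write the first $W$ configurations of an endless computation as consecutive rows of length $W$. A row consists of a separator, left letters for the squares before the head, the next transition, and right letters for the remaining squares. Use the initial letters in the first row only. Then put $(s-1)W^2$ non-void letters at the positions $W^2+2Wj$, $j=1,\dots,(s-1)W^2$, so that each non-void letter occurs exactly $W^2$ times in all. Make the other positions void. The added letters are too far from all non-void letters for (b)--(e) to apply, so the word is valid. We may therefore take $n_a=W^2$ for each non-void letter, and $N-sW^2$ for the void one.

Conversely, consider a valid word. By (a)--(c) it begins with $\mathsf{S}\mathsf{H}\mathsf{I}^{\nu}\mathsf{O}^{W-\nu-2}$. By (d) the separators among its first $W^2$ letters stand exactly at the multiples of $W$. By (b) each of the first $W-1$ rows then contains exactly one transition. By (d) and (e) these rows describe a computation of $W-1>\nu^c$ steps. Hence $z\in U$.

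It will be convenient to restate validity. Regard each rule $\rho=(a,b,d)$ on the list as a \emph{resource} with two \emph{claims} on it, the claim $(a,\rho,d)$ of $a$ and the claim $(b,\rho,0)$ of $b$. A letter $a$ at position $u$ \emph{takes the slot} $(\rho,u+\delta)$ for each of its claims $(a,\rho,\delta)$. A word is valid if and only if no slot is taken twice. We set
\begin{equation}\label{free}
n_\rho=2N-\sum_{\text{claims }(a,\rho,\delta)\text{ on }\rho} n_a\;\geq 0.
\end{equation}

We say that FDW \emph{reduces} to a scheduling problem if one can compute, in time polynomial in $\log N$, the compact encoding of an equivalent instance whose numbers and multiplicities are bounded by a polynomial in $N$. Since $N=2^{O(|z|)}$, the standard encoding of that instance can be written down in time $2^{O(|z|)}$. Moreover, each language in NEXP reduces to a language in NE by padding. We have thus shown the following.

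\begin{theorem}\label{source}
If FDW reduces to a scheduling problem, then the problem is NEXP-hard in the compact encoding, and it is not polynomial in the standard encoding unless E $=$ NE.
\end{theorem}

\section{NEXP-hardness proof for identical unit-time jobs}\label{identical}

Since the jobs are identical, we represent letters by routes. A \emph{lane} of \emph{class} $i$ is a pair $(a,i)$ with $a\in\Sigma$ and $i\in\{1,2\}$. Number the lanes $r=1,\dots,q$. The \emph{conflicts} are the triples $((a,1),(b,2),d)$ for the rules $(a,b,d)$, and the triples $((a,1),(b,2),0)$ for $a\neq b$. Number them $1,\dots,h$. Two words $w^1,w^2$ of length $N$ \emph{meet} the conflict $((a,1),(b,2),d)$ if $w^1_u=a$ and $w^2_{u+d}=b$ for some $u$. They meet no conflict if and only if they are equal and valid.

We first build a digraph $G$, adapting the two-way rows of the textbook reduction to Hamiltonian path \cite{S13}. Begin with vertices $s_1,s_2,f_1,f_2$, $v_1,\dots,v_h$ and $z_0,\dots,z_q$. For each lane $r$, of class $i$, consider the $h+4$ pairs
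\[
(s_i,s_{3-i}),\ (s_{3-i},v_1),\ (v_1,v_2),\ \dots,\ (v_{h-1},v_h),\ (v_h,z_0),\ (z_q,f_{3-i}),\ (f_{3-i},f_i).
\]
For the $j$th pair $(x,y)$ add a \emph{link} made of three new vertices $\alpha_j,\mu_j,\omega_j$, private to the lane, with arcs $\alpha_j\rightleftarrows\mu_j\rightleftarrows\omega_j$. Add the \emph{outer} arcs $x\to\alpha_j$ and $\omega_j\to y$. Finally, add the arcs
\[
z_{r-1}\to\omega_{h+4},\qquad \alpha_j\to\omega_{j-1}\quad (j=2,\dots,h+4),\qquad \alpha_1\to z_r,\qquad z_{r-1}\to z_r .
\]
Let $P_r$ be the following Hamiltonian path from $s_i$ to $f_i$. It uses all outer arcs of lane $r$, and crosses the links of this lane \emph{forward}, from $\alpha_j$ to $\omega_j$. On its way from $z_0$ to $z_q$ it uses the arc $z_{r-1}\to z_r$, and for each $r'\neq r$ it gets from $z_{r'-1}$ to $z_{r'}$ by crossing all links of lane $r'$ \emph{backward}.

There are no other Hamiltonian paths from $\{s_1,s_2\}$ to $\{f_1,f_2\}$. Indeed, $\mu_j$ has only two neighbors, so such a path crosses each link either forward or backward. A backward link is entered from $\alpha_{j+1}$ if $j<h+4$, and it is left for $\omega_{j-1}$ if $j>1$. Its neighboring links are thus backward too, and all links of a lane have the same direction. A forward lane uses all its outer arcs, and a backward lane uses none. The vertex $v_1$ is entered exactly once, and by an outer arc. Hence exactly one lane $r$ is forward. The only possible successor of $z_{r-1}$ is then $z_r$, and the path is $P_r$.

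The open shop has four machines $v^1,v^2,v^3,v^4$ for each vertex $v$ of $G$, so their number $m$ is a constant. Call the unordered pairs $v^1v^2$, $v^2v^3$, $v^3v^4$, and the pairs $v^4\bar v^1$ for the arcs $v\to\bar v$, \emph{edges}. Call the machines $s_1^1,s_2^1,f_1^4,f_2^4$ \emph{terminals}. A route is \emph{regular} if both its ends are terminals and any two consecutive machines form an edge. Let $R_r$ be the route obtained from $P_r$ by replacing each $v$ with $v^1,v^2,v^3,v^4$. A regular route visits the four machines of each vertex consecutively, since $v^2$ and $v^3$ are on two edges each. It does so in the same direction for all vertices, since the other edges join superscript 4 to superscript 1. The regular routes are therefore exactly $R_1,\dots,R_q$ and their reversals.

Define \emph{offsets} $o_r(v)$ as follows. At the two ends of $P_r$ let $o_r(v)=0$. If the $c$th conflict is $(r,r',d)$, let $o_r(v_c)=d$ and $o_{r'}(v_c)=0$. In all other cases let $o_r(v)$ have the \emph{default} value $2Nr$. Let $Y=2Nq$ and $B=mY$. For an unordered pair of machines $M_k,M_l$ set
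\[
\varepsilon_{kl}=\begin{cases}
o_r(\bar v)-o_r(v) & \text{if it is the edge of an outer arc $v\to\bar v$ of lane $r$,}\\
0 & \text{if it is any other edge,}\\
B & \text{if it is not an edge,}
\end{cases}
\]
and
\[
t_{kl}=10B-1+\varepsilon_{kl}+B\cdot(\text{number of terminals among } M_k,M_l).
\]
The lags are symmetric and lie between $9B$ and $13B$, so they obey the triangle inequality. There are $4N$ jobs. With $L=10B(m-1)+6B$, the threshold for makespan is $L+N$, and the threshold for total completion time is $F=4\sum_{u=1}^{N}(L+u)$.

The \emph{length} of a route is the sum of $t_{kl}+1$ over its consecutive machines. Each arc $v\to\bar v$ of $P_r$ has $\varepsilon=o_r(\bar v)-o_r(v)$, because its arcs that are not outer join vertices with default offsets. Hence the regular routes have length $L$. Any other route has either at least seven terminal incidences instead of six, or a consecutive pair that is not an edge. Since $\varepsilon_{kl}\geq -Y$, its length is at least
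\begin{equation}\label{irregular}
L+B-(m-1)Y\geq L+N.
\end{equation}
Number the positions on a route $0,\dots,m-1$. Suppose a job starts at time $u$ and follows $R_r$ without waiting, that is, with each gap equal to the lag. Its operation in position $p$, on a machine of vertex $v$, then starts at
\begin{equation}\label{time}
u+10Bp+b_p+o_r(v).
\end{equation}
Here $b_p\in[0,6B]$ is the contribution of the terminals. It does not depend on $r$, since the terminals occupy the same four positions on all $R_r$. The position of $v_c^1$ is also the same on all $R_r$.

Let $w$ be a valid word. For $i=1,2$ and $u=0,\dots,N-1$, start a job at time $u$ on the route of lane $(w_u,i)$, and let it never wait. Schedule the other $2N$ jobs as the mirror images of these, by replacing each start time $t$ with $L+N-1-t$. Both thresholds are met, and it remains to check that no two operations collide. By (\ref{time}) an operation in position $p$ of its own route, reversed or not, starts in $[10Bp-B,10Bp+7B]$. These intervals are disjoint, so colliding operations have equal positions. The position of $v^j$ has the parity of $j-1$ on each $R_r$, and the opposite parity on each reversed route, as $m$ is even. By symmetry it thus suffices to consider two jobs that start at $u$ and $u'$ on $R_r$ and $R_{r'}$. Their collision at a vertex $v$ means
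\[
u+o_r(v)=u'+o_{r'}(v).
\]
If $r=r'$, this gives $u=u'$ and the jobs coincide. If $r\neq r'$, neither offset is a default one, for otherwise the offsets differ by more than $N$. One possibility is then that $v$ is an end of both paths, so that the lanes have the same class and $u=u'$. But we started only one such job. The other is that $v=v_c$ and the pair $w,w$ meets the $c$th conflict. But $w$ is valid. The schedule is therefore feasible.

Now suppose that a feasible schedule has makespan at most $L+N$. By (\ref{irregular}) all its routes are regular. They end on terminals, so at most four jobs complete at any time, and $\sum C_i\leq F$. It is thus enough to consider a feasible schedule with $\sum C_i\leq F$. A job that starts a regular route at time $u$ completes no earlier than $L+u+1$, and there are at most four such jobs for each $u$. Any other job completes no earlier than $L+N+1$. Hence $\sum C_i\leq F$ forces all routes to be regular, no job to wait, and each terminal to start a job at each time $0,\dots,N-1$. The job that starts on $s_i^1$ at time $u$ follows the route of some lane $(w^i_u,i)$. If the words $w^1,w^2$ met the $c$th conflict, then by (\ref{time}) two jobs would collide on $v_c^1$. So $w^1$ is valid, and Theorem \ref{source} gives the following.

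\begin{theorem}\label{A}
There is a constant $m$ such that $Om|p_{ij}=1,t_{kl}=t_{lk}|C_{\max}$ and $Om|p_{ij}=1,t_{kl}=t_{lk}|\sum C_i$, with lags obeying the triangle inequality, are NEXP-hard in the compact encoding. They are not polynomial in the standard encoding unless E $=$ NE.
\end{theorem}

Finally, interchange jobs and machines in this instance. We get $4N$ machines and a constant number of unit-time jobs. Each job forms its own batch, and the $t_{kl}$ become setup times between the batches. This is an instance of the problem $O|p_{ij}=1,ST_{sd,b}|C_{\max}$ of \cite{MB18}. To obtain a routing open shop, put each job at its own vertex, add a depot at distance $10B$ from all of them, and increase the threshold by $20B$. The triangle inequality still holds, so detours do not help. In both cases the size of the instance is polynomial in $N$, which proves the next theorem.

\begin{theorem}
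Unless E $=$ NE, there is a fixed number $g$ of batches for which $O|p_{ij}=1,ST_{sd,b}|C_{\max}$ is not polynomial, and a fixed number $g$ of vertices for which the unit-time routing open shop is not polynomial. In particular, neither problem is then fixed-parameter tractable in $g$.
\end{theorem}

\section{NEXP-hardness proof for two machines}\label{two}

Extend the FDW instance by a letter $\bot$ with $n_\bot=N$, and by two resources $\rho_0$ and $\rho_1$. Add the claim $(a,\rho_0,0)$ for every letter $a$, including $\bot$, and the claim $(\bot,\rho_1,-N)$. Formula (\ref{free}) gives $n_{\rho_0}=0$ and $n_{\rho_1}=N$. A valid word followed by $N$ letters $\bot$ takes no slot twice, and it takes only slots $(\rho,v)$ with $0\leq v<2N$.

Each letter $a$ gets a \emph{track} whose width $h_a$ is the number of its claims. We number these claims $0,\dots,h_a-1$. Each resource gets a track of width 1. Number the tracks $0,\dots,\tau-1$, and identify letters and resources with the numbers of their tracks. Let $h$ be the largest width, $\beta=2h\tau^2$ and $H=2N\beta$. For a track $i$, an integer $f\geq 0$ less than its width, and $0\leq u<2N$, define the \emph{cells}
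\[
x(i,f,u)=\beta u+2hi+f,\qquad y(i,f,u)=\beta(2N-1-u)+2h\tau i+f .
\]
A cell $t$ stands for the interval $[t,t+1]\subseteq[0,H]$. The $x$-cells miss some number $\gamma$ of residues modulo $\beta$, and the $y$-cells miss equally many. Both $\beta$ and $\gamma$ are constants. Let $T=(\gamma+1)H$. The threshold for makespan is $2T$.

We describe the position of a job with processing times $(p,p')$ by a \emph{placement} $(x,y)$, with \emph{$x$-interval} $[x,x+p]$ and \emph{$y$-interval} $[y,y+p']$. On the route $M_1,M_2$ the job occupies $[x,x+p]$ on $M_1$ and $[2T-y-p',2T-y]$ on $M_2$. On the route $M_2,M_1$ it occupies $[y,y+p']$ on $M_2$ and $[2T-x-p,2T-x]$ on $M_1$. If its lag is $2T-e-p-p'$, then on either route the lag is respected if and only if $x+y\leq e$.

The table gives the job types, of six kinds, together with their \emph{listed} placements. The parameter $u$, and $u+\delta$ where it occurs, range over $0,\dots,2N-1$, and $j$ ranges over $1,\dots,\gamma$. For each type the sum $x+y$ does not depend on $u$. We take this sum as $e$, which defines a non-negative lag.

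\begin{center}
\begin{tabular}{cllll}
Kind & One type for each & $(p,p')$ & Listed placements & Multiplicity\\ \hline
1 & letter $a$ & $(h_a,h_a)$ & $(x(a,0,u),\,y(a,0,u))$ & $2(2N-n_a)$\\
2 & $f$th claim $(a,\rho,\delta)$ of $a$ & $(1,1)$ & $(x(a,f,u),\,y(\rho,0,u+\delta))$ & $2n_a$\\
3 & $f$th claim $(a,\rho,\delta)$ of $a$ & $(1,1)$ & $(x(\rho,0,u+\delta),\,y(a,f,u))$ & $2n_a$\\
4 & resource $\rho$ & $(1,1)$ & $(x(\rho,0,u),\,y(\rho,0,u))$ & $2n_\rho$\\
5 & $j$th residue $r$ missed by $x$ & $(1,\beta)$ & $(\beta u+r,\,jH+\beta(2N-1-u))$ & $4N$\\
6 & $j$th residue $r$ missed by $y$ & $(\beta,1)$ & $(jH+\beta(2N-1-u),\,\beta u+r)$ & $4N$
\end{tabular}
\end{center}

Let $w$ be a valid word with the letter counts $n_a$, followed by $N$ letters $\bot$. For each letter $a$ place a job of kind 1 at each $u$ with $w_u\neq a$, and jobs of kinds 2 and 3 for all its claims at each $u$ with $w_u=a$. Place a job of kind 4 at each slot that is not taken, and a job of each type of kinds 5 and 6 at each $u$. This uses half of the jobs of each type. Their $x$-intervals tile $[0,T]$, and so do their $y$-intervals. Using these placements once for each route we get a feasible schedule with makespan $2T$.

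To prove the converse we use the convex non-increasing function
\[
\varphi(t)=\max\{T-t,0\}+(\beta-1)\max\{H-t,0\}
\]
on the real line. Its slope is $-\beta$ before $H$, and $-1$ between $H$ and $T$. Let the \emph{cost} of a placement be the integral of $\varphi$ over its $x$-interval plus the integral over its $y$-interval. Along the line $x+y=e$ the cost is a convex function of $x$ with derivative
\begin{equation}\label{derivative}
\big(\varphi(y)-\varphi(y+p')\big)-\big(\varphi(x)-\varphi(x+p)\big).
\end{equation}
This vanishes at each listed placement. The listed placements of a job $J_i$ thus attain the minimum cost $c_i$ over the half-plane $x+y\leq e$. The schedule above shows that, if the answer to Q is affirmative, then each machine has load $2T$ and
\begin{equation}\label{cost}
\sum_i c_i=4\int_0^T\varphi(t)\,dt .
\end{equation}
The reduction tests these equalities, and outputs a fixed negative instance if one of them fails. We may therefore assume that they hold.

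Now let $\mathcal{S}$ be a feasible schedule with makespan at most $2T$. Its placements satisfy $x,y\geq 0$ and $x+y\leq e$. For either route the $x$-intervals do not overlap, and neither do the $y$-intervals. The total cost is thus at most the right-hand side of (\ref{cost}). Hence each job has minimum cost, and each of the four families of intervals covers $[0,T]$. As the loads are $2T$, each family tiles $[0,T]$. Since $\varphi$ strictly decreases there, each job has $x+y=e$, and (\ref{derivative}) vanishes for it.

For a job of kind 5 we have $\varphi(x)-\varphi(x+1)\leq\beta\leq\varphi(y)-\varphi(y+\beta)$. Equality puts its $x$-interval in $[0,H]$ and its $y$-interval in $[H,T]$. These $y$-intervals have total length $4N\gamma\beta=2(T-H)$, so they tile $[H,T]$ for both routes. Hence $y\equiv 0$ and $x\equiv r \pmod\beta$. The $4N$ jobs of the type therefore take all unit $x$-intervals of residue $r$ in $[0,H]$ for both routes. The same argument applies to kind 6. Consequently, the jobs of kinds 1--4 with route $M_1,M_2$ tile exactly the $x$-cells and the $y$-cells. From here on we consider only these jobs.

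If one of them has placement $(x(i,f,u),y(j,f',v))$, then
\[
e=\beta(2N-1+u-v)+2h(i+\tau j)+(f+f').
\]
Since $f+f'<2h$ and $i,j<\tau$, the number $e$ determines $u-v$, $i$, $j$ and $f+f'$. For each type of kinds 1--4, either $f+f'=0$ or one of the two tracks has width 1. Hence the placement is a listed one.

Let $u<N$. As $n_{\rho_0}=0$, the cell $x(\rho_0,0,u)$ is covered by a job of kind 3 for some claim $(a,\rho_0,0)$. Set $w_u=a$. This job covers one of the cells $y(a,f,u)$, so no job of kind 1 covers any of them. They are thus all covered by jobs of kind 3. So each claim $(a,\rho,\delta)$ of $w_u$ has its own job, which covers $x(\rho,0,u+\delta)$. In particular $u+\delta\geq 0$, which excludes $a=\bot$. Since no cell is covered twice, no slot is taken twice, and $w_0\dots w_{N-1}$ is valid. With all multiplicities halved and only one route, the same proof applies to the flow shop.

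Finally, we turn to total completion time. Let $n$ be the number of jobs in the table, $D=2T$, $Z=nD+1$ and $P=(n+2Z)D+1$. Add $2Z$ \emph{long} jobs with processing times $(P,P)$ and lag 0, and take the threshold
\[
F=(n+2Z)D+2PZ(Z+1).
\]
If the original jobs can be completed by $D$, then the long jobs can follow in pairs that complete at $D+2Pj$, $j=1,\dots,Z$, and the threshold is met.

Conversely, suppose that it is met. Let the $j$th long operation on $M_k$ complete at $jP+s_{kj}$, where $s_{kj}\geq 0$. A long job completes at least $P/2$ later than the average of the completion times of its two operations. The long jobs thus contribute at least $2PZ(Z+1)+\frac12\sum s_{kj}$, and so
\begin{equation}\label{long}
\sum_{i=1}^n C_i+\frac12\sum_{k,j}s_{kj}\leq (n+2Z)D<P.
\end{equation}
Hence the original operations precede the long ones on both machines, and all $s_{kj}\geq D$. If an original operation completed after $D$ on $M_k$, then $s_{kj}\geq D+1$ for all $j$. The left-hand side of (\ref{long}) would then be at least $2ZD+Z>(n+2Z)D$. Thus the original jobs complete by $2T$, and we have proved the following theorem.

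\begin{theorem}\label{B}
There is a constant $K$ such that $O2|l_i|C_{\max}$, $O2|l_i|\sum C_i$ and $F2|l_i|C_{\max}$ with at most $K$ job types are NEXP-hard in the compact encoding. They are not polynomial in the standard encoding unless E $=$ NE. For makespan this holds even with processing times bounded by a constant.
\end{theorem}

\section{NEXP-hardness proof for three machines and unit-time operations}\label{three}

We return to the letters, resources and claims of Section \ref{word}. Take a \emph{block} of size $N$, numbered 1, and a further block of size $2N$ for each claim and each resource. We identify claims and resources with the numbers of their blocks. Let $\sigma_j$ be the total size of blocks $1,\dots,j$, and let $T$ be the total size of all blocks. Write
\[
[j,u]=\sigma_{j-1}+u,\qquad \langle j,u\rangle=T-\sigma_j+u .
\]
For a letter $a$ with claims $\kappa_1,\dots,\kappa_h$, let $a^+=\kappa_1$, $\kappa_i^+=\kappa_{i+1}$ for $i<h$, and $\kappa_h^+=1$. If $a$ has no claims, let $a^+=1$.

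A job has \emph{placement} $(x,y,z)$ if its operations start at $x$, $T+y$ and $2T+z$. For each type in the next table the differences $y-x$ and $z-y$ do not depend on $u$. We give the type the non-negative lags $T+y-x-1$ and $T+z-y-1$, and call $\lambda=2T+z-x<3T$ its \emph{span}. A type \emph{belongs} to the block named in its first coordinate.

\begin{center}
\begin{tabular}{clll}
Kind & One type for each & Placements & Multiplicity\\ \hline
1 & letter $a$ & $([1,u],\,[a^+,u],\,\langle 1,u\rangle)$ & $n_a$\\
2 & claim $\kappa=(a,\rho,\delta)$ & $([\kappa,u],\,[\kappa^+,u],\,\langle\kappa,u+N\rangle)$ & $n_a$\\
3 & claim $\kappa=(a,\rho,\delta)$ & $([\kappa,u+N],\,[\rho,u+\delta],\,\langle\kappa,u\rangle)$ & $n_a$\\
4 & claim $\kappa=(a,\rho,\delta)$ & $([\rho,u+\delta],\,[\kappa,u+N],\,\langle\rho,u+\delta\rangle)$ & $n_a$\\
5 & claim $\kappa=(a,\rho,\delta)$ & $([\kappa,u],\,[\kappa,u],\,\langle\kappa,u\rangle)$ & $2N-2n_a$\\
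6 & resource $\rho$ & $([\rho,u],\,[\rho,u],\,\langle\rho,u\rangle)$ & $n_\rho$
\end{tabular}
\end{center}

Exactly $\sigma_j-\sigma_{j-1}$ jobs of the table belong to block $j$, and their average span is $3T-\sigma_j-\sigma_{j-1}$. Moreover, for each letter the differences $y-x$ of its types of kinds 1--4 add up to zero. Thus
\begin{equation}\label{spans}
\sum_{\text{jobs of blocks }1,\dots,j}\lambda=\sigma_j(3T-\sigma_j),\qquad \sum_{\text{all jobs}}(y-x)=0 .
\end{equation}
The open shop consists of three \emph{families}, each a copy of the table. Their \emph{prescribed} routes are $M_1M_2M_3$, $M_2M_3M_1$ and $M_3M_1M_2$. The two lags above apply to the two steps of the prescribed route, and the lags for all other ordered pairs of machines are $3T$. The threshold for makespan is $3T$, and the threshold for total completion time is $F=3\sum_{t=1}^{T}(2T+t)$.

Let $w$ be a valid word with the letter counts $n_a$. In each family and for each $u<N$, place the jobs of kinds 1--4 for the letter $w_u$ and its claims with parameter $u$. Place the jobs of kinds 5 and 6 at the remaining values of $x$. Each of $x$, $y$ and $z$ then takes each value $0,\dots,T-1$ exactly once in each family. The families use each machine in different thirds of $[0,3T]$. The schedule is thus feasible, and it meets both thresholds.

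Now let $\mathcal{S}$ be a feasible schedule with $\sum C_i\leq F$. A job with span $\lambda$ that starts at $t$ completes no earlier than $t+\lambda+1$, with equality only if it follows its prescribed route without waiting. The start times of the $3T$ jobs add up to at least $3T(T-1)/2$, and by (\ref{spans}) the numbers $\lambda+1$ add up to $6T^2+3T$. The sum of these two bounds is $F$, so equality holds throughout. By (\ref{spans}) the start times of all $9T$ operations then add up to
\[
\tfrac92T(T-1)+3T^2+6T^2=3\sum_{t=0}^{3T-1}t .
\]
Hence no machine is idle before it finishes, and the makespan of $\mathcal{S}$ is $3T$.

It remains to consider a feasible schedule with makespan at most $3T$. All its jobs follow their prescribed routes. Fix one family. Its $\sigma_j$ jobs of blocks $1,\dots,j$ share their first machine and their last machine. The differences between the start times of their last and first operations thus add up to at most $\sigma_j(3T-\sigma_j)$. By (\ref{spans}) equality holds. So these jobs do not wait, their first operations fill $[0,\sigma_j]$, and their last operations fill $[3T-\sigma_j,3T]$. As this is true for all $j$, the jobs of block $j$ take exactly the values $x=[j,u]$ and exactly the values $z=\langle j,u\rangle$ with $0\leq u<\sigma_j-\sigma_{j-1}$.

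For $u<N$ let $w_u$ be the letter of the job with $x=[1,u]$. Suppose that a job of kind 1 or 2 has $y=[\kappa,u]$ for a claim $\kappa=(a,\rho,\delta)$. The job with $x=[\kappa,u]$ is then not of kind 5, as it would have the same $y$. Nor is it of kind 3, as its $z$ would fall outside the block. So it is of kind 2, with $y=[\kappa^+,u]$ and $z=\langle\kappa,u+N\rangle$. The job with $x=[\kappa,u+N]$ is then not of kind 5, as it would have the same $z$. Nor is it of kind 2, as its $z$ would fall outside the block. So it is of kind 3, with $y=[\rho,u+\delta]$. By induction this applies to all claims of $w_u$. Distinct jobs of the family have distinct $y$, so no slot is taken twice and $w$ is valid. A single family gives the same reduction for the flow shop makespan. This proves the following theorem.

\begin{theorem}\label{C}
There is a constant $K$ such that $O3|p_{ij}=1,t_{ikl}|C_{\max}$, $O3|p_{ij}=1,t_{ikl}|\sum C_i$ and $F3|p_{ij}=1,t_{ikl}|C_{\max}$ with at most $K$ job types are NEXP-hard in the compact encoding. They are not polynomial in the standard encoding unless E $=$ NE.
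\end{theorem}

\section{Algorithm for two machines and unit-time operations}\label{algorithm}

Mulmuley et al. \cite{MVV87} find in randomized polynomial time a perfect matching with a prescribed number of red edges in a red-blue graph, if one exists. By subdividing edges, the same holds for a perfect matching of prescribed total weight when the weights are non-negative integers written in unary. Kanellopoulos et al. \cite{KMPT26} use this tool in pinwheel scheduling.

Let $\ell_1,\dots,\ell_K$ be the distinct lags in an instance of $O2|p_{ij}=1,l_i|f$. In some optimal schedule no operation can be shifted to the left. Each operation then completes at a time $c_0+c_1\ell_1+\dots+c_K\ell_K$ with integers $0\leq c_r\leq 2n$. Let $V$ be the set of positive numbers of this form, and fix one coefficient vector for each of them. Take a bipartite multigraph with one copy of $V$ for each machine. Whenever $|t-t'|>\ell_r$, join $t$ on $M_1$ to $t'$ on $M_2$ by an edge of color $r$. Label this edge by the $r$th unit vector of length $K$, followed by the coefficient vector of $\max\{t,t'\}$. Add $|V|-n$ dummy vertices to each side, and join them to all original vertices of the other side by edges with zero labels.

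A perfect matching has exactly $n$ colored edges. They form a feasible schedule if and only if each color $r$ occurs as often as the lag $\ell_r$. The sum of the labels determines both these counts and the total completion time. Its $2K+1$ coordinates do not exceed $2n^2$, so we can read the labels as weights written in base $2n^2+1$. The weights, and the number of possible sums, are $n^{O(K)}$. We try all sums with the correct counts, and keep the best schedule found. For makespan we try each value in $V$, and delete the colored edges with an end beyond it. This gives the following theorem.

\begin{theorem}
For each fixed number of distinct lags, $O2|p_{ij}=1,l_i|C_{\max}$ and $O2|p_{ij}=1,l_i|\sum C_i$ can be solved in randomized polynomial time in the standard encoding.
\end{theorem}

\section{Proof of intermediate complexity}\label{intermediate}

Fix any $m$ and $K$, and let $\Pi$ be the decision problem $Om|t_{ikl}|f$ with at most $K$ job types, where $f$ is $C_{\max}$ or $\sum C_i$. To verify an affirmative answer it suffices to guess the routes and the order of operations on each machine, check that they are acyclic, and start each operation as early as possible. Thus $\Pi$ is in NP in the standard encoding, and in NE $\subseteq$ NEXP in the compact encoding.

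Let $\theta$ be the vector of the processing times and lags of the types, followed by the threshold. Its dimension is $r\leq Km^2+1$. For fixed routes and orders, each $C_i$ is the maximum length of a chain of operations and lags, and each chain has at most $2mn$ terms. The threshold is therefore met if and only if $b\cdot\theta\leq 0$ for all $b$ in a certain set of integer vectors. This set does not depend on $\theta$, and its members satisfy $\|b\|_1\leq 2mn^2+1$.

Frank and Tardos \cite{FT87} show that, given $\theta\in\mathbb{Q}^r$ and a positive integer $R$, one can find in polynomial time a vector $\bar\theta\in\mathbb{Z}^r$ with $\|\bar\theta\|_\infty\leq 2^{4r^3}R^{r(r+2)}$ such that $b\cdot\theta$ and $b\cdot\bar\theta$ have the same sign for each integer vector $b$ with $\|b\|_1<R$. Take $R=2mn^2+2$. Replacing $\theta$ by $\bar\theta$ gives an equivalent instance of $\Pi$ with the same multiplicities, and with all numbers bounded by a fixed polynomial in $n$. Call such an instance \emph{small}.

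There are only $n^{O(1)}$ small instances with $n$ jobs listed type by type. The standard encodings of the affirmative ones thus form a \emph{sparse} language, that is, one with polynomially many strings up to each length. We have just reduced $\Pi$ to this language. Mahaney \cite{M82} proves that if an NP-complete problem reduces to a sparse language, then P $=$ NP. Next, the compact encoding of a small instance has length $O(\log n)$. If E $=$ NE, the instance can therefore be decided in time $2^{O(\log n)}=n^{O(1)}$. Both arguments apply to flow shops as well, so we get the following theorem.

\begin{theorem}\label{upper}
Fix the numbers of machines and job types. In the standard encoding, the open shop and the flow shop with time lags and objective $C_{\max}$ or $\sum C_i$ are not NP-hard unless P $=$ NP. They are polynomial if E $=$ NE.
\end{theorem}

Finally, NP $\neq$ NEXP by the nondeterministic time hierarchy theorem \cite{SFM78}, so no NEXP-hard problem is in NP. Theorems \ref{A}, \ref{B}, \ref{C} and \ref{upper} now yield our main result.

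\begin{theorem}
There are constants $m$ and $K$ such that the following holds for each of the problems (A), (B) and (C), both for makespan and for total completion time. In the compact encoding the problem is NEXP-complete, and hence not in NP. In the standard encoding it is in NP, it is polynomial if and only if E $=$ NE, and it is not NP-hard unless P $=$ NP. In particular, if E $\neq$ NE, then in the standard encoding it is neither polynomial nor NP-hard.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{BP16} R. van Bevern and A. V. Pyatkin. A fixed-parameter algorithm for a routing open shop problem: unit processing times, few machines and locations. arXiv:1603.01191, 2016.

\bibitem{B74} R. V. Book. Tally languages and complexity classes. \emph{Information and Control}, 26:186--193, 1974.

\bibitem{BCGK05} N. Brauner, Y. Crama, A. Grigoriev, and J. van de Klundert. A framework for the complexity of high-multiplicity scheduling problems. \emph{Journal of Combinatorial Optimization}, 9:313--323, 2005.

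\bibitem{BKCS04} P. Brucker, S. Knust, T. C. E. Cheng, and N. V. Shakhlevich. Complexity results for flow-shop and open-shop scheduling problems with transportation delays. \emph{Annals of Operations Research}, 129:81--106, 2004.

\bibitem{FT87} A. Frank and \'E. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7:49--65, 1987.

\bibitem{GR20} M. X. Goemans and T. Rothvoss. Polynomiality for bin packing with a constant number of item types. \emph{Journal of the ACM}, 67(6), 2020.

\bibitem{GI13} D. Gottesman and S. Irani. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. \emph{Theory of Computing}, 9:31--116, 2013.

\bibitem{GLLRK79} R. L. Graham, E. L. Lawler, J. K. Lenstra, and A. H. G. Rinnooy Kan. Optimization and approximation in deterministic sequencing and scheduling: a survey. \emph{Annals of Discrete Mathematics}, 5:287--326, 1979.

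\bibitem{HIS85} J. Hartmanis, N. Immerman, and V. Sewelson. Sparse sets in NP$-$P: EXPTIME versus NEXPTIME. \emph{Information and Control}, 65:158--181, 1985.

\bibitem{KMPT26} S. Kanellopoulos, G. Mitropoulos, C. Pergaminelis, and T. Tolias. Hardness, tractability and density thresholds of finite pinwheel scheduling variants. arXiv:2604.16030, 2026.

\bibitem{KZ20} M. Kouteck\'y and J. Zink. Complexity of scheduling few types of jobs on related and unrelated machines. arXiv:2009.11840, 2020.

\bibitem{K21} W. Kubiak. On the complexity of open shop scheduling with time lags. arXiv:2107.08102, 2021.

\bibitem{L75} R. E. Ladner. On the structure of polynomial time reducibility. \emph{Journal of the ACM}, 22:155--171, 1975.

\bibitem{M82} S. R. Mahaney. Sparse complete sets for NP: solution of a conjecture of Berman and Hartmanis. \emph{Journal of Computer and System Sciences}, 25:130--143, 1982.

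\bibitem{MB18} M. Mnich and R. van Bevern. Parameterized complexity of machine scheduling: 15 open problems. \emph{Computers \& Operations Research}, 100:254--261, 2018. arXiv:1709.01670.

\bibitem{MVV87} K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7:105--113, 1987.

\bibitem{RR92} V. J. Rayward-Smith and D. Rebaine. Open shop scheduling with delays. \emph{RAIRO Informatique th\'eorique et applications}, 26:439--447, 1992.

\bibitem{SFM78} J. I. Seiferas, M. J. Fischer, and A. R. Meyer. Separating nondeterministic time complexity classes. \emph{Journal of the ACM}, 25:146--167, 1978.

\bibitem{S13} M. Sipser. \emph{Introduction to the Theory of Computation}. Cengage Learning, third edition, 2013.

\bibitem{Y96} W. Yu. \emph{The Two-Machine Flow Shop Problem with Delays and the One-Machine Total Tardiness Problem}. PhD thesis, Eindhoven University of Technology, 1996.

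\bibitem{YHL04} W. Yu, H. Hoogeveen, and J. K. Lenstra. Minimizing makespan in a two-machine flow shop with delays and unit-time operations is NP-hard. \emph{Journal of Scheduling}, 7:333--348, 2004.

\end{thebibliography}

\end{document}
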